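# Prioritizing Information as It Arrives: Class 3 Detection Is PSPACE-Complete on Three Transactions, Yet Has an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider the following problem. A stream of information pieces is produced by a mixture of a mundane process and an interesting process, both known only through a prior distribution. Each piece must receive a priority value when it arrives, and the value cannot be revised. When the stream ends, we are charged for each pair in which an interesting piece is ranked below a mundane one.

Helman and Gore [5] distinguish three classes of **phenomena detectors**, according to what a priority value may depend on.

1. *Class 1*: the piece itself and the training data. They prove that optimal detection is NP-hard.
2. *Class 2*: the entire stream as well. They prove that sorting by posterior probability is optimal, so the problem is in P.
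3. *Class 3*: the training data and the stream so far. This is our problem. They define it and leave its study for later.

Class 3 lies between the other two in the information it uses and in the risk it can achieve. We ask whether it also lies between them in computational difficulty. For exact optimization it turns out to be far harder than either, while for approximation it is easier than Class 1.

(A) Optimal Class 3 detection is PSPACE-complete, even when the space $S$ of possible pieces has only **three** members. This holds for symmetric anomaly detection priors, under which optimal Class 1 detection is just frequency counting [5, Theorem 5.2]. For $|S|=2$ the problem is in P.

(B) For arbitrary $S$ and every finite prior, a randomized Class 3 detector comes within an additive $\varepsilon$ of the optimal Class 3 risk in time $h(\varepsilon)$ times a fixed polynomial. Class 1 has no such scheme unless NP $\subseteq$ BPP.

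| | Optimal, three transactions | Optimal, any $S$ | Within $\varepsilon$, any $S$ |
|---|---|---|---|
| Class 1 | P | NP-hard [5] | NP-hard for small $\varepsilon$ |
| Class 3 | **PSPACE-complete** | **PSPACE-complete** | **randomized polynomial time** |
| Class 2 | P [5] | P [5] | P [5] |

Our problem differs from those treated in related work. The NP-hardness of ordering in [4,5] requires many distinct items. In secretary ranking [3] ranks are irrevocable, but comparisons are exact and the difficulty comes from a shortage of positions. PSPACE-hardness is familiar for sequential decisions under uncertainty [9,10,11], and from [10] we borrow the plan of first setting variables and then probing clauses. In those reductions, however, the input attaches a variable, a state or an arrival distribution to each time step. Here the stream is exchangeable and the loss sees only the final ranking. For online selection without a prescribed arrival order, Teng and Yang [15] recently proved APX-hardness of i.i.d. matching and #P-hardness of the prophet secretary problem.

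Result (B) uses the conditioning idea of [8,13] and the sparse sampling algorithm of [6]. It may be viewed as an online, Bayesian counterpart of the approximation schemes for dense ordering problems [1].

Section 2 recasts Class 3 detection as a game of inserting letters into a word. Sections 3 and 4 present (A) and (B). The longer proofs are in the Appendix.

## 2. Mathematical Formulation

### 2.1 Basic Assumptions and Notation

We follow [5]. The **transaction space** $S$ is finite. A **hypothesis** $\theta=\langle\theta_N,\theta_M\rangle$ is a pair of distributions on $S$, describing the normal and phenomena processes. Fix any rational $\lambda\in(0,1)$, and write
$$\theta_\lambda=\lambda\theta_N+(1-\lambda)\theta_M,\qquad \theta_r=\theta_M/\theta_N,\qquad \eta_\theta(x)=(1-\lambda)\theta_M(x)/\theta_\lambda(x),$$
with $\eta_\theta(x)=0$ if $\theta_\lambda(x)=0$.

A hypothesis is drawn from the prior $g$, and a training sample $DB$ is drawn from $\theta_N$. Then pairs $(X_t,Z_t)$, $1\le t\le k$, are drawn independently given $\theta$. The hidden **label** $Z_t$ is 0 with probability $\lambda$ and 1 otherwise, and $X_t$ is drawn from $\theta_N$ or $\theta_M$ accordingly. Thus $\eta_\theta(x)=Pr\{Z_t=1\mid X_t=x,\theta\}$. All probabilities below are conditioned on $DB$.

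An instance lists $S$, $DB$ and a finitely supported $g$, with rational probabilities in binary, together with $k\ge2$ in unary.

A hypothesis is **N-ordered** if $\theta_r(x)<\theta_r(y)$ implies $\theta_N(x)\ge\theta_N(y)$. A **symmetric anomaly prior** is supported on N-ordered hypotheses and is invariant under permutations of $S$.

A **Class 3 detector** gives the $t$-th arrival a real value $v_t=pd(g,DB,X_1,\dots,X_t)$. Different occurrences of one transaction may receive different values. This follows the formal definition in [5, Section 2.2]; a detector allowed to revise old values could simply act as a Class 2 detector at the end. The Bayes risk of [5] is
$$rsk(pd)=\frac1{k(k-1)}\,\mathbf E\sum_{i,j:\,X_i\ne X_j}Z_i(1-Z_j)\,\frac{1-\operatorname{sgn}(v_i-v_j)}2 .$$

**Lemma 2.1:** Let $gain(pd)=\mathbf E\sum_{i,j}Z_i\operatorname{sgn}(v_i-v_j)$. Then $rsk(pd)+gain(pd)/(2k(k-1))$ does not depend on $pd$.

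**Proof:** The terms $Z_iZ_j\operatorname{sgn}(v_i-v_j)$ cancel in pairs. Pairs with $X_i=X_j$ contribute nothing to the gain, since their labels have equal expectation given the stream. □

### 2.2 Detectors as Insertion Strategies

A **history** is a possible initial segment of the stream. For a count vector $n\in\mathbf N^S$ with $|n|\le k$, define the **weight** $w(n)\in\mathbf R^S$ by
$$w_x(n)=\mathbf E\Big[\eta_\theta(x)\prod_y\theta_\lambda(y)^{n_y}\Big].$$
With $e_y$ denoting a unit vector, we have
$$w(n)=\sum_y w(n+e_y)\qquad(|n|<k).\tag{2.2.1}$$
Hence all weights are determined by those at the **final** count vectors, which have $|n|=k$.

A ranking without ties can be displayed as a word over $S$, read from bottom to top. A **strategy** chooses, for each history, the gap of the current word into which the latest arrival is inserted. Every strategy is realized by a detector, using midpoints of earlier values. Suppose a history has count vector $n$ and ends in $x$, and the chosen gap has $s_y$ letters $y$ below it. The **reward** at this history is
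$$\sum_y\big(w_x(n)-w_y(n)\big)\,s_y .\tag{2.2.2}$$

**Lemma 2.2:** A strategy is an optimal Class 3 detector if and only if it maximizes the sum of the rewards over all histories. If an optimal detector has ties, then breaking all of them in favor of the later arrival gives an optimal strategy, and so does breaking all of them in favor of the earlier arrival.

**Proof:** The gain of a detector is the average of the gains of these two strategies. This proves the second claim and shows that strategies attain the optimum. Next, $gain=\mathbf E\sum_{j<t}(Z_t-Z_j)\operatorname{sgn}(v_t-v_j)$. A history of length $t$ contributes $\sum_y(w_x(n)-w_y(n))(2s_y-n_y)$ to the terms with index $t$. This is twice its reward plus a constant. □

The choices made at a history $H$ and its extensions affect no other rewards. Therefore an optimal strategy is also optimal on every such subtree.

**Theorem 2.1:** If $|S|=2$, an optimal Class 3 detector can be evaluated in polynomial time.

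**Proof:** When $x$ arrives at time $t$, let $y$ be the other transaction. Put $v_t=t$ if $w_x(n)\ge w_y(n)$, and $v_t=-t$ otherwise. The reward is $n_y\max\{w_x(n)-w_y(n),0\}$, which no gap of any word can exceed. □

**Example 2.1:** With three letters, one decision can affect later rewards. Write weights in the order $(a,b,c)$. Suppose the word is $bcbc$ and $a$ arrives with weight $(0,-1,1)$. Its reward $s_b-s_c$ is maximized by both $bacbc$ and $bcbac$. If $b$ then arrives with weight $(2,0,-1)$, its best reward $s_c-2s_a$ is 0 in the first word and 1 in the second. Thus the word stores a bit that a later arrival can read. □

## 3. The Complexity of Optimal Class 3 Detection

We first show that symmetric anomaly priors can produce any symmetric system of weights. Call a map $u$ from final count vectors to $\mathbf Z^S$ **equivariant** if $u_{\pi x}(\pi f)=u_x(f)$ for every permutation $\pi$ of $S$.

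**Lemma 3.1:** Let $S=\{a,b,c\}$ and $DB=\langle a,b,c\rangle$. Given an equivariant $u$, one can compute in polynomial time a symmetric anomaly prior such that, for some $\alpha>0$,
$$w_x(f)-w_y(f)=\alpha\,\big(u_x(f)-u_y(f)\big)$$
for all final $f$ and all $x,y\in S$.

**Proof:** See Appendix.

The problem **Optimal Risk 3 Ordering (OR3O)** asks for a single decision of an optimal detector.

> **INSTANCE:** $S$, $g$, $DB$, $k$, a history of length $t\le k$, and an index $t'<t$.
>
> **QUESTION:** Does some optimal Class 3 detector assign $v_t<v_{t'}$ on this history?

**Theorem 3.1:** OR3O is PSPACE-complete. It remains PSPACE-hard when $|S|=3$, $g$ is a symmetric anomaly prior, and all optimal detectors make the comparison in the same way.

**Proof:** See Appendix.

**Corollary 3.1:** Unless P = PSPACE, optimal Class 3 detection on a fixed space $S$ is possible in polynomial time if and only if $|S|\le2$.

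**Proof:** Combine Theorems 2.1 and 3.1, giving any additional transactions probability zero. □

**Discussion:**

1. An exchangeable stream cannot be made to present the variables of a formula in order. The reduction instead uses the number of $a$'s seen as a clock, and the timing of the $b$'s as the moves of the universal player. The posterior forgets this timing, but the detector is induced to record it in its own ranking.
2. With three transactions there are only $O(k^3)$ posteriors, each computable in polynomial time. The difficulty therefore comes entirely from the irrevocable values.
3. The reduction depends on exponentially small differences in risk. The next section shows that a constant difference cannot be made hard.

## 4. Nearly Optimal Detection

### 4.1 Two Obstacles

The natural Class 3 detector uses the current posterior, $v_t=Pr\{Z_t=1\mid X_1,\dots,X_t\}$. It is not nearly optimal, even on long streams.

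**Example 4.1:** Let $S=\{a,b\}$, $\lambda=1/2$ and $\delta=k^{-1/2}$, with $DB$ empty. Give equal prior mass to $\theta_N=(\delta,1-\delta)$, $\theta_M=(1,0)$ and to its mirror image. Let $D_t$ be the number of $a$'s minus the number of $b$'s at time $t$. The posterior log odds of the first hypothesis are $D_t\log\frac{1+\delta}{1-\delta}$.

Consider a $b$ at time $s$ and an $a$ at time $t>s$. The detector of Theorem 2.1 compares them by the sign of $D_t$, which is the best possible choice at time $t$. The natural detector uses the sign of $D_s+D_t$. For $k/4\le s\le k/3$ and $k/2\le t\le2k/3$, the central limit theorem gives probability $\Omega(1)$ to the event
$$X_s=b,\quad X_t=a,\quad D_s\le-3\sqrt k,\quad \sqrt k\le D_t\le2\sqrt k .$$
On this event the natural detector loses $\Omega(1)$ on the pair. Its excess risk is therefore $\Omega(1)$ as $k\to\infty$. Adding the condition $D_k\le-\sqrt k$ shows in the same way that the Class 2 optimum stays $\Omega(1)$ below the Class 3 optimum. □

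Nor can we first solve the Class 1 problem approximately.

**Observation 4.1:** For some $\varepsilon>0$, it is NP-hard to find a Class 1 detector whose risk is within $\varepsilon$ of the Class 1 optimum.

This follows from a simplification of the reduction in [5, Theorem 4.3]. Given a digraph on $S$, take $DB$ empty and one equally likely hypothesis for each arc $(x,y)$, with $\theta_N(x)=\theta_M(y)=1$. The risk of an ordering is $\lambda(1-\lambda)$ times the fraction of backward arcs. Some ordering has at least half its arcs forward, so additive approximations give relative approximations for maximum acyclic subgraph. These are NP-hard for a sufficiently small error [2,12].

### 4.2 An Approximation Scheme

We reduce the $k$ decisions of a detector to a bounded number of decisions, each with a bounded number of options. Fix $L\ge4$, let $D=(L+1)^{2^L}$, and suppose $k\ge L^3D$. Cut the stream into consecutive **blocks** $B_1,\dots,B_L$ of length $\beta=\lfloor k/L\rfloor$, leaving fewer than $L$ arrivals over.

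**Definition 4.1:** For $2\le\ell\le L-1$, $x\in S$ and $z\in\{0,1\}^\ell$, let
$$\pi_\ell(x,z)=Pr\{Z_i=1\mid X_1,\dots,X_{(\ell-1)\beta},\ (Z_1,\dots,Z_\ell)=z,\ X_i=x\}.$$
Here $i>(\ell-1)\beta$ is arbitrary, and the value is 0 if the condition has probability zero. The **signature** $\varphi_\ell(x)$ is the vector $(\pi_\ell(x,z))_z$, rounded down to multiples of $1/L$.

For each $\ell$ there are at most $D$ signatures. A signature lists an answer for every possible $z$, so it can be computed by Bayes' rule without seeing any label.

**Definition 4.2:** A **block detector** chooses, at the end of each block $B_\ell$ with $2\le\ell\le L-1$, a value $V(\ell,\varphi)$ for every signature $\varphi$. It gives arrival $i\in B_{\ell+1}$ the value $V(\ell,\varphi_\ell(X_i))$. All other arrivals receive 0.

**Theorem 4.1:** Some block detector has risk within $O(L^{-1/6})$ of the Class 3 optimum. The implied constant is absolute.

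**Proof:** See Appendix.

We also use the following result of Kearns, Mansour and Ng [6, Theorem 1]. Consider a discounted Markov decision process with bounded rewards and finitely many actions, given by a sampler of its transitions. There is a randomized algorithm for selecting actions whose value is within $\varepsilon$ of optimal at every state. The number of samples and operations per action depends only on $\varepsilon$, the discount factor, the reward bound and the number of actions.

This applies to a process that pays one reward after a fixed number $t$ of stages: use discount $1/2$ and accuracy $2^{-t}\varepsilon$.

**Theorem 4.2:** For each $\varepsilon>0$ there is a randomized Class 3 detector whose expected risk, on every instance, is within $\varepsilon$ of the Class 3 optimum. Its expected running time is at most $h(\varepsilon)$ times a fixed polynomial in the size of the instance, for a computable function $h$.

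**Proof:** Choose $L$ so that the error in Theorem 4.1 is at most $\varepsilon/2$. First suppose $k\ge L^3D$. Block detectors are the policies of the following process.

A state consists of the blocks seen so far and the relative order, with ties, of 0 and the values $V(\ell,\varphi)$ already chosen. An action extends this order to the next set of values. A transition draws $\theta$ from the current posterior and then draws the next block; the last transition draws the rest of the stream. The final reward is
$$\frac1{2k(k-1)}\sum_{i,j}Pr\{Z_i=1\mid X_1,\dots,X_k\}\operatorname{sgn}(v_i-v_j).$$

This reward lies in $[-1,1]$, and by Lemma 2.1 its expectation is a constant minus the risk. Transitions and rewards take expected polynomial time, and the numbers of stages and actions depend only on $L$. Apply [6] with accuracy $\varepsilon/2$.

If $k<L^3D$, apply [6] directly to insertion strategies, which have $k$ stages and at most $k$ actions. □

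## 5. Conclusions

Requiring a detector to commit as information arrives turns a sorting problem into a PSPACE-complete one, and three transactions suffice. Yet the ability to learn from the stream removes the obstacle to approximation that affects Class 1.

Two questions remain open. Theorem 3.1 concerns the decisions of an optimal detector, and we have not determined the complexity of computing the numerical value of the minimum risk. Also, the function $h$ of Theorem 4.2 is far too large for practical use, and we do not know whether it can be made polynomial in $1/\varepsilon$.

## Appendix

### Proof of Lemma 3.1

We first interpolate with signed coefficients, as in finite forms of de Finetti's theorem [7], and then remove the signs.

Let $\delta=(1/\lambda-1)/(2k+2)$. Consider the distributions
$$p\propto\big(1,\ 1+i\delta,\ 1+(k+1+j)\delta\big),\qquad 1\le i,j\le k+1 .$$
Each satisfies $\lambda/3\le p_a<p_b<p_c$. A homogeneous polynomial of degree $k$ that vanishes at all these points is zero, since setting its first variable to 1 gives a polynomial vanishing on a $(k+1)\times(k+1)$ grid. Hence Gaussian elimination yields vectors $r(p)\in\mathbf Q^3$ with
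$$u(f)=\sum_p p_a^{f_a}p_b^{f_b}p_c^{f_c}\,r(p)\qquad\text{for all final }f.$$

Fix $p$. Any positive distribution $q$ with $\lambda q\le p$ defines a hypothesis $\theta_N=q$, $\theta_M=(p-\lambda q)/(1-\lambda)$. It has $\theta_\lambda=p$ and $\eta_\theta(x)=1-\lambda q_x/p_x$. We use three choices of $q$, and work modulo the vector $(1,1,1)$.

- Take $q$ uniform. The hypothesis is trivially N-ordered. Since $\eta_\theta$ increases strictly along $a,b,c$, it is a combination of $1_{\{c\}}$ and $1_{\{b,c\}}$ with positive coefficients.
- For $U=\{c\}$ or $U=\{b,c\}$, take $q$ proportional to $p/\lambda$ on $U$ and to $p$ off $U$. Then $\lambda q\le p$, and $\eta_\theta$ is a negative multiple of $1_U$. The ratio $\theta_r$ takes two values, the smaller on $U$, where $q$ is larger. So the hypothesis is N-ordered.

These three vectors $\eta_\theta$ positively span the plane $\mathbf R^3/(1,1,1)$. Write $r(p)$ as a combination of them with positive rational coefficients.

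Doing this for every $p$ gives a positive measure on hypotheses whose final weights are $u$, modulo $(1,1,1)$. By equivariance, its average $\nu$ over the six permutations has the same property. Finally let $g(\theta)\propto\nu(\theta)/\big(\theta_N(a)\theta_N(b)\theta_N(c)\big)$. This prior is symmetric, and its posterior given $DB$ is proportional to $\nu$. □

### Proof of Theorem 3.1

**Membership.** For a word $\omega$ of length $k$ let $Val(\omega)=0$. For shorter words let
$$Val(\omega)=\sum_{x\in S}\ \max_{\text{gaps}}\ \big[\text{reward}+Val(\text{resulting word})\big].$$
The recursion has depth $k$, and the rewards have a common denominator of polynomial length. Thus $Val$ is computable in polynomial space. A strategy is optimal exactly when it always chooses a maximizing gap. By Lemma 2.2, it suffices to enumerate the sequences of maximizing gaps along the given history.

**Hardness.** We reduce from the truth of a quantified Boolean formula $F$ in prenex conjunctive normal form, which is PSPACE-complete [14]. Rewards depend only on differences of weights. So by Lemma 3.1 it suffices to construct equivariant integer final weights.

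*Step 1: Switches and sites.* Let $F$ have $J$ universal and $J'$ existential variables, listed as $y_1,y_2,\dots$ in quantifier order. Create $m=2(J+J')+1$ **switches**. Switch $2t$ stands for $y_t$, switch $2t+1$ stands for $\neg y_t$, and switch 1 is the **escape**.

Add the clause $y_t\vee\neg y_t$ for every existential variable. Regard each clause as a set of switches, and add the escape to each. Call the resulting sets $C_1,\dots,C_K$. A clause is **satisfied** if one of its switches is on. Put
$$I_\kappa=m+2\kappa(m+1),\qquad I=I_K,\qquad T=I+J+1,\qquad P=(T+2)^2,$$
$$W=b^P\,(cb^T)(cb^{T-1})\cdots(cb^1)(cb^0),\qquad k=|W|+T .$$
Note that $P>k/2$. We use $W$ both as a history and as a word.

For $0\le r\le m$, **site** $r$ is the place just below the $c$ of the factor $cb^{m-r}$. Several $a$'s may accumulate at one site. For $i\le m$, switch $i$ is **off** if the $i$-th $a$ goes to site $i-1$, and **on** if it goes to site $i$.

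*Step 2: The weights after $W$.* Let $n^*$ be the count vector of $W$. Write $(i,j,l)$ for $n^*+ie_a+je_b+le_c$, where $i+j+l\le T$. Call $i$ the **column** and $j$ the **row**. We define a **direction** $d(i,j)\in\mathbf Z^3$ on the rectangle $0\le i\le I$, $0\le j\le J+1$. The **score** of a gap is (2.2.2) computed with $d(i,j)$ in place of the weight.

In rows $j\le J$ the direction has the form $(0,-2,\gamma)$ with $\gamma\ge1$, so the score of an $a$ is $2s_b-\gamma s_c$. This increases along each run of $b$'s, and changes by $2\rho-\gamma$ across the factor $cb^\rho$. Hence $\gamma=2(m-r)+1$ makes site $r$ the only best place; we say the $a$ is **sent** there. For $r\ge1$, the choice $\gamma=2(m-r)+2$ makes sites $r-1$ and $r$ the only best places. Choose $\gamma$ as follows.

- In column 0, take $\gamma=1$.
- If $i$ is the escape or an existential switch, let sites $i-1$ and $i$ tie. Call these switches **free**.
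- If $y_t$ is the $\mu$-th universal variable, send the $a$ of column $2t$ to its on site when $j<\mu$, and to its off site otherwise. Send the $a$ of column $2t+1$ to its on site when $j\ge\mu$, and to its off site otherwise.
- The $a$'s of columns $i>m$ are **fillers**. Send them, independently of the row, so that for each $\kappa\ge1$ the columns $m+1,\dots,I_\kappa$ together put
$$2\kappa+[r\in C_\kappa]-[r+1\in C_\kappa]\tag{A.1}$$
fillers at site $r$. Brackets denote indicators. This is possible because the numbers (A.1) are positive, are nondecreasing in $\kappa$, and sum over $r$ to $2\kappa(m+1)$.

In row $J+1$ let $d=(1,0,-\gamma)$, so that the score of a $b$ is $\gamma s_c-s_a$. Take $\gamma=2\kappa+1$ in column $I_\kappa$ for $1\le\kappa\le K$, and $\gamma=I+1$ in all other columns.

Next we put prices on the free switches. Let $R$ be the set of **row sequences** $0=j_1\le j_2\le\dots\le j_m\le J$. For an existential switch $i$ and $j\le J$, put
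$$price(i,j)=2\binom{m-i+J-j}{m-i}.$$
This is twice the number of ways to complete a row sequence from $j_i=j$. Put $price(1,0)=2J'|R|+1$, and let all other prices be zero.

Let $B$ be an integer bounding all prices and the absolute values of all entries of $d$. Let $Q=4k\,9^{T+1}B+1$. Define
$$w(i,j,0)=Q^{T+1-i-j}\,d(i,j)+price(i,j)\,e_c$$
on the rectangle, and $w(i,j,0)=0$ off it. Extend to $l>0$ by
$$w(i,j,l+1)=w(i,j,l)-w(i+1,j,l)-w(i,j+1,l).\tag{A.2}$$
Then (2.2.1) holds for all $n\ge n^*$, and $w(i,j,l)=0$ whenever $(i,j)$ is off the rectangle.

*Step 3: Optimal strategies are greedy.* We claim that an optimal strategy maximizes the score at every history $H$ that equals or extends $W$ and has $(i,j)$ in the rectangle.

Put $\tau=T+1-i-j\ge1$ and $\Delta=3^{T+1}BQ^{\tau-1}$. Expanding (A.2) expresses any weight through weights with $l=0$, with coefficients of total absolute value at most $3^T$. It follows that:

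(i) for every $l$, each entry of $w(i,j,l)-Q^\tau d(i,j)$ has absolute value at most $\Delta$;

(ii) if $i'+j'>i+j$, each entry of $w(i',j',l)$ has absolute value at most $\Delta$.

A weight with entries bounded by $\Delta$ can change a reward by at most $4k\Delta$ between two strategies. Also, the $c$ entry of $d(i,j)$ is strictly largest or strictly smallest. Since $Q^\tau>2\Delta$, the same is true of $w(i,j,l)$.

Suppose a strategy does not maximize the score at $H$. Change it to do so. At the histories $Hc,Hcc,\dots$, put $c$ at the top or the bottom, according as its entry is largest or smallest. Continue arbitrarily at the other extensions of $H$.

Scores are integers, so the reward at $H$ rises by at least $Q^\tau-4k\Delta$. The rewards at $Hc,Hcc,\dots$ do not fall, because they are now the largest possible for any word. Every other extension loses at most $4k\Delta$, by (ii). The subtree has fewer than $3^{T+1}$ histories, so the total rises by at least $Q^\tau-4k\,3^{T+1}\Delta>0$. This proves the claim.

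*Step 4: Forcing the word $W$.* Every final $f\ge n^*$ satisfies $f_a\le T<f_c<P\le f_b$. Hence there is an equivariant $u^1$ that agrees with $w$ on these vectors and vanishes off their orbits. We add a second term that makes history $W$ produce word $W$.

Let $x_t$ be the $t$-th letter of $W$, and let $n^t$ count its first $t$ letters. We construct an integer function $\chi$ on final vectors with $f_b\ge P$, extended by (2.2.1) to all $n$ with $n_b\ge P$. Start with $\chi=0$. For $t=|W|-1$ down to $P+1$, let $y\in\{b,c\}$ differ from $x_{t+1}$. Put $f=n^t+(k-t)e_y$, and obtain $f'$ from $f$ by exchanging $a$ and $c$. Add the same integer to $\chi(f)$ and $\chi(f')$, chosen so that
$$\chi(n^t)=1\ \text{ if }x_t=b,\qquad \chi(n^t)=-1\ \text{ if }x_t=c.\tag{A.3}$$

Such an integer exists, because exactly one path leads from $n^t$ to $f$, and none leads to $f'$, which has no $c$. Neither $f$ nor $f'$ dominates $n^{t+1}$. So the conditions already arranged are preserved, and $\chi$ vanishes on all $n\ge n^*$. The numbers grow by $O(k)$ bits at each step.

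Put $u^2(f)=\chi(f)e_b$ when $f_b\ge P$. Since $P>k/2$ and $\chi$ is invariant under exchanging $a$ and $c$, this extends to an equivariant map that is zero when no coordinate reaches $P$. Our final weights are
$$u=u^1+\Lambda u^2,\qquad \Lambda=4k\,3^{2k+1}\|u^1\|_\infty+1 .$$
They are computable in polynomial time, and they generate the weights of Step 2 on $n\ge n^*$. The constant $\Lambda$ exceeds the difference between the total $u^1$-rewards of any two strategies.

At a history extending $b^P$, the $u^2$-reward is $\chi(n)(s_a+s_c)$ for an arriving $b$, and $-\chi(n)s_b$ otherwise. Its maximum is attained at an end of the word and depends only on the history. All these maxima can therefore be attained together, and missing one costs at least $\Lambda$. So an optimal strategy attains them all.

By (A.3), along $W$ each $b$ goes above all $c$'s and each $c$ goes above all $b$'s. For the last letter this follows from Step 3 instead. By induction, history $W$ produces word $W$, with the $c$'s in order of arrival.

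*Step 5: The rewards of a greedy strategy.* Consider the history $Wa$ and its extensions. In rows $j\le J$ of the rectangle, a greedy $b$ goes below all $a$'s and $c$'s, and a greedy $c$ goes above all $a$'s and $b$'s. By induction the word is $b^jW'c^l$, where $W'$ is $W$ with $i$ letters $a$ at sites.

The rewards of these $b$'s and $c$'s depend only on the history. The reward of an $a$ depends only on the history and its own site, since (2.2.2) ignores the other $a$'s. In row $J+1$, each $a$ goes above all other letters and each $c$ goes below them, so their rewards also depend only on the history.

There remains the $b$ that enters row $J+1$. If $\gamma=I+1$, the top is its only best gap, since the word ends in $c$ and contains at most $I$ letters $a$. So suppose the column is $I_\kappa$ and $\gamma=2\kappa+1$.

Measure scores relative to the gap just below the $a$'s at site 0. No lower gap has positive relative score. For $1\le i\le m+1$, consider the gap just above the $c$ at site $i-1$. By (A.1), it has $2\kappa i-[i\in C_\kappa]$ fillers below it. It also has $i-1+[i\text{ is off}]$ switch letters below it, where both indicators are zero for $i=m+1$. Its relative score is therefore
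$$(2\kappa+1)i-\big(2\kappa i-[i\in C_\kappa]\big)-\big(i-1+[i\text{ is off}]\big)=1+[i\in C_\kappa]-[i\text{ is off}].$$

Scores rise only across a $c$. If $l=0$, the best relative score is thus 2 when $C_\kappa$ is satisfied and 1 when it is not. Call such a history a **test**. Its weight is exactly $Q^\tau d$, so a failed test forfeits $Q^\tau\ge Q$. If $l\ge1$, the top has relative score $1+l\gamma\ge4$ and is the only best gap, so the reward depends only on the history.

Consequently, once a $c$ has arrived after $W$, no reward depends on any earlier setting of a switch. Those histories can be optimized separately, and we disregard them.

At a history with $l=0$, turning a free switch on rather than off raises $s_c$ by one and costs exactly its price. The histories with $l=0$ at which switch $i$ is set correspond to the initial segments $(j_1,\dots,j_i)$ of row sequences, where $j_i$ is the row of the $i$-th $a$. An optimal strategy therefore sets each free switch $i$, as a function of $(j_1,\dots,j_i)$, so as to minimize
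$$cost=(2J'|R|+1)[\text{escape is on}]+2\sum_{R}\#\{\text{existential switches on}\}+\text{forfeits}.\tag{A.4}$$
For every row sequence and every $\kappa$, some extension is a test of $C_\kappa$: continue with $a$'s to column $I_\kappa$, and then with $b$'s to row $J+1$.

*Step 6: The decision at $Wa$.* With the escape on, all clauses are satisfied and the minimum cost is $2J'|R|+1$.

Suppose the escape is off. A failed test costs at least $Q>2J'|R|+1$. If no test fails, the added clauses require at least one switch on for each existential variable in each row sequence. The cost is then $2J'|R|$ if exactly one is always on, and at least $2J'|R|+2$ otherwise. We claim that cost $2J'|R|$ is attainable if and only if $F$ is true.

Suppose $F$ is true. Read a universal variable $y_t$ as true when switch $2t$ is on. If it is the $\mu$-th universal variable and this switch is off, then $j_{2t+1}\ge j_{2t}\ge\mu$, so switch $2t+1$ is on. Thus the switch of the true literal is always on. Follow a winning existential strategy, turning on only the switches of true literals. No test fails, and the cost is $2J'|R|$.

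Conversely, suppose this cost is attained. To each assignment of the universal variables associate a row sequence as follows. Both columns of the $\mu$-th universal variable have row $\mu-1$ if it is true, and row $\mu$ if it is false. The row of a free switch is the number of universal variables preceding it.

On this sequence exactly one switch of each variable is on, and the universal switches express the given assignment. The switches of an existential variable depend only on the preceding universal values. Every clause is satisfied without the escape. This is a winning existential strategy, so $F$ is true.

Hence every optimal strategy leaves the escape off if $F$ is true, and turns it on if $F$ is false. The escape is off exactly when the last arrival of $Wa$ is ranked below the $c$ at site 0. Take this comparison as the question of OR3O. By Lemma 2.2, an optimal detector cannot tie the two arrivals, and it must order them as the optimal strategies do. □

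### Proof of Theorem 4.1

We first show that signatures can stand in for labels. Throughout, $\ell$ and $\ell'$ range over $2,\dots,L-1$. Write $\varphi[Z]$ for the entry of a signature of level $\ell$ indexed by $(Z_1,\dots,Z_\ell)$.

**Lemma A.1:** Fix $\sigma\in\{0,1\}$ and let $A_\ell=B_{\ell+\sigma}$. Every Class 3 detector, possibly randomized, satisfies
$$gain(pd)=\mathbf E\sum_{\ell\ne\ell'}\ \sum_{i\in A_\ell,\ j\in A_{\ell'}}\varphi_\ell(X_i)[Z]\,\operatorname{sgn}(v_i-v_j)+O(k^2L^{-1/6}).$$

**Proof:** By conditioning on its coins, we may assume that the detector is deterministic. Adjoin a further pair $(X_0,Z_0)$ drawn under the same $\theta$. For $s\le t\le k$, put
$$\mathcal E(t,s)=\mathbf E\big[Pr\{Z_0=1\mid X_0,X_1,\dots,X_t,Z_1,\dots,Z_s\}^2\big].$$
This lies in $[0,1]$ and is nondecreasing in both arguments. Hence the numbers
$$\delta_\ell=\mathcal E\big((\ell+1)\beta,\ell+2\big)-\mathcal E\big((\ell-1)\beta,\ell\big)$$
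are nonnegative. Their sum is at most 2, by telescoping separately over odd and even $\ell$.

Fix $\ell$. For $i\in A_\ell$ let $\xi_i=Z_i-\pi_\ell(X_i,Z_1,\dots,Z_\ell)$. Let $\mathcal X$ denote the transactions of the first $\ell+1$ blocks. For distinct $i,j\in A_\ell$, let $\mathcal F$ consist of $\mathcal X$, the labels $Z_1,\dots,Z_\ell$, and $Z_j$. Note that $i,j>\beta\ge\ell$. By orthogonality of conditional expectations and exchangeability,
$$\mathbf E\big[\mathbf E[\xi_i\mid\mathcal F]^2\big]=\mathcal E\big((\ell+1)\beta-1,\ell+1\big)-\mathcal E\big((\ell-1)\beta,\ell\big)\le\delta_\ell .$$
Since $\xi_j$ is determined by $\mathcal F$ and $|\xi_j|\le1$, we obtain
$$\mathbf E\,\big|\mathbf E[\xi_i\xi_j\mid\mathcal X]\big|\le\sqrt{\delta_\ell}.\tag{A.5}$$

Sort $A_\ell$ by value, breaking ties by time, and cut it into $q=\lceil L^{1/6}\rceil$ consecutive groups of size at most $\lceil\beta/q\rceil$. The groups are determined by $\mathcal X$. Let $G_r$ be the sum of $\xi_i/\beta$ over group $r$. By (A.5),
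$$\mathbf E\sum_rG_r^2\le\gamma_\ell,\qquad\text{where }\gamma_\ell=\sqrt{\delta_\ell}+1/\beta .$$
Thus $\mathbf E\sum_r|G_r|\le\sqrt{q\gamma_\ell}$. The sum of $\xi_i/\beta$ over any initial segment of the sorted order has absolute value at most $\sum_r|G_r|+1/q$.

Now let $\psi(v)=k^{-1}\sum_{j=1}^k\operatorname{sgn}(v-v_j)$. This function depends on the whole stream, but it is always nondecreasing with values in $[-1,1]$. Summation by parts gives
$$\mathbf E\,\Big|\frac1\beta\sum_{i\in A_\ell}\xi_i\psi(v_i)\Big|\le3\big(\sqrt{q\gamma_\ell}+1/q\big).\tag{A.6}$$
By Cauchy-Schwarz, $\sum_\ell\gamma_\ell\le\sqrt{2L}+1$, and then $\sum_\ell\sqrt{\gamma_\ell}=O(L^{3/4})$. So the right sides of (A.6) sum to $O(L^{5/6})$.

We have $gain(pd)=k\,\mathbf E\sum_iZ_i\psi(v_i)$. Replacing $Z_i$ by $Z_i-\xi_i$ in every $A_\ell$ changes this by $O(k\beta L^{5/6})=O(k^2L^{-1/6})$. Three further changes cost $O(k^2/L)$ each: rounding to signatures, dropping pairs with an index outside the $A_\ell$, and dropping pairs within one block. □

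We now prove the theorem. Let $pd$ be optimal. Define a randomized block detector $pd'$ that imitates $pd$ one block late. At the end of $B_\ell$, for each signature $\varphi$, it independently picks a uniformly random $i\in B_\ell$ with $\varphi_\ell(X_i)=\varphi$. It sets $V(\ell,\varphi)$ equal to the value that $pd$ gave that arrival, or to 0 if there is none.

Let $N_\ell(\varphi)$ and $N'_\ell(\varphi)$ count the arrivals with $\varphi_\ell(X_i)=\varphi$ in $B_\ell$ and $B_{\ell+1}$, respectively. Put
$$\Gamma(N)=\sum_{\ell\ne\ell'}\sum_{\varphi,\varphi'}N_\ell(\varphi)\,N_{\ell'}(\varphi')\,\varphi[Z]\,\operatorname{sgn}\big(V(\ell,\varphi)-V(\ell',\varphi')\big).$$
Given the stream and its labels, the average of $\Gamma(N)$ over the random picks is exactly the sum in Lemma A.1 for $pd$ with $\sigma=0$. Also, $\Gamma(N')$ is exactly that sum for $pd'$ with $\sigma=1$. Therefore
$$gain(pd)-gain(pd')=\mathbf E\big[\Gamma(N)-\Gamma(N')\big]+O(k^2L^{-1/6}).$$

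The map $\varphi_\ell$ depends only on the first $\ell-1$ blocks. Given these blocks and $\theta$, the vectors $N_\ell$ and $N'_\ell$ are independent multinomials with the same parameters and at most $D$ cells. Since $\beta\ge L^2D$,
$$\mathbf E\,\|N_\ell-N'_\ell\|_1\le\sqrt{2\beta D}\le\sqrt2\,\beta/L .$$
The coefficients of $\Gamma$ lie in $[-1,1]$, so
$$\mathbf E\,|\Gamma(N)-\Gamma(N')|\le2k\sum_\ell\mathbf E\,\|N_\ell-N'_\ell\|_1=O(k^2/L).$$
By Lemma 2.1, $rsk(pd')\le rsk(pd)+O(L^{-1/6})$. Fixing the coins of $pd'$ favorably gives a deterministic block detector with the same bound. □
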